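# A Short Proof of the Regret Bound for Kernelized CVaR Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Takemori (2022) proved a high-probability regret bound for CVPKE-UCB, an algorithm that optimizes Conditional Value-at-Risk (CVaR) in a kernelized bandit problem. The hard part of that proof is an imported self-normalized concentration inequality. We give a short proof of the same bound, with the same constant, that imports no such result. One Gram–Schmidt orthogonalization controls the information gain, the bias and, through Bessel's inequality, the noise. The only probabilistic tools are Hoeffding's lemma and Ville's inequality, each used once. The argument takes no union bound, so it also removes the assumption that the output space is finite.

## 1. Introduction

In a kernelized bandit problem, a learner optimizes an unknown function from noisy evaluations at adaptively chosen points (Srinivas et al., 2010). When rare bad outcomes matter, the CVaR of the output is a more suitable objective than its mean. Takemori (2022) studied this objective under the Probability Kernel Embedding (PKE) model, in which the Kernel Mean Embedding (KME) of the output distribution is linear in the feature vector of the arm. The main theorem of that paper, Theorem 4.3, bounds the regret of the algorithm CVPKE-UCB.

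The original proof passes to one scalar regression problem for each possible output value. It applies the confidence bound of Durand et al. (2018) to each problem and takes a union bound. A complete account must therefore include the proof of that confidence bound, which rests on a Gaussian mixture of supermartingales and on operator calculations in a Reproducing Kernel Hilbert Space (RKHS).

### Contributions

We attach a new orthogonal coordinate to the feature vector of each round and orthogonalize the resulting vectors in time order. Every quantity in the analysis can be read off from this orthogonal family. This gives the following results.

(i) We prove a confidence bound for the entire KME directly, with no mixture, covariance operator, limiting argument or union bound (§4).

(ii) We deduce Takemori's Theorem 4.3 at full strength. The same proof allows a smaller confidence width and infinite output spaces (§4).

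(iii) We identify which steps of the existing proofs become unnecessary (§5).

Complete proofs are in Appendix A. Takemori's other results (on mean-variance, lower bounds and a phased algorithm) are not treated here.

## 2. Related Work

We begin with confidence bounds for adaptive kernel regression. Abbasi-Yadkori (2012), Chowdhury & Gopalan (2017) and Durand et al. (2018) use the method of mixtures. Whitehouse et al. (2023) simplified this approach to a finite-dimensional mixture followed by truncation and a limit. Mixtures can be avoided by following the self-normalized norm one round at a time, as in Dani et al. (2008) and Martinez-Taboada et al. (2026), who obtain widths of a different form.

They can also be avoided by converting a regret bound for online regression into a tail bound (Abbasi-Yadkori et al., 2012; Rakhlin & Sridharan, 2017). The work closest to ours is Chen et al. (2026, §5), who derive a self-normalized inequality in $\mathbb R^d$ from such a regret bound and an exponential supermartingale. Our probabilistic step belongs to this line of work. In particular, the vector $b_s$ in §A.2 is the kernelized Vovk–Azoury–Warmuth forecast of the noise (see Gammerman et al., 2004), although we use no result about that forecaster.

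Our geometric ingredients are classical as well. Orthogonalizing observations in time order is the innovations method (Kailath, 1968). Hu & Simchi-Levi (2026) use its matrix form, the $LDL^{\mathrm T}$ factorization, to prove a lower bound on confidence widths. Our use of Bessel's inequality is an instance of the hypercircle bound of Golomb & Weinberger (1959). The weighted sum of squared prediction errors in Lemma A.1(iii) is the subject of an identity of Zhdanov & Kalnishkan (2013), from which that inequality could also be derived. Our contribution is to combine these ideas so that one orthogonalization replaces all the linear algebra in the regret proof.

Finally, Chowdhury et al. (2020) stated a confidence bound in RKHS norm for conditional mean embeddings. Takemori (2022, §B) found a gap in its proof, conjectured that it holds under suitable assumptions, and sketched a weaker version for finite output spaces. Chowdhury & Oliveira (2022) proved a bound for Hilbert–Schmidt operators in which the information gain is multiplied by a logarithmic confidence term. Massiani et al. (2025) and Oliveira (2026) extended self-normalized inequalities to Hilbert-valued sub-Gaussian noise.

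## 3. Problem Formulation

This section recalls the setting of Takemori (2022).

### RKHS and KME

Let $k$ and $l$ be measurable positive semidefinite kernels on $\mathcal X$ and $\mathcal Y\subset\mathbb R$, with $k(x,x)\le1$ and $l(y,y)\le1$. Write $\mathcal H_k,\mathcal H_l$ for their RKHSs and $\phi_k,\phi_l$ for the feature maps. The KME of a distribution $\rho$ on $\mathcal Y$ is the element $\mu_l(\rho)\in\mathcal H_l$ determined by

$$\langle f,\mu_l(\rho)\rangle=\mathbf E_{y\sim\rho}[f(y)]\qquad(f\in\mathcal H_l).\tag{1}$$

Since $\|\phi_l(y)\|\le1$, we have $|f(y)|\le\|f\|$, and hence $\|\mu_l(\rho)\|\le1$.

### The Environment Model

The environment is a probability kernel $\boldsymbol\rho$ from $\mathcal X$ to $\mathcal Y$. The PKE model requires a linear map $\Theta:\mathcal H_k\to\mathcal H_l$ with

$$\mu_l(\boldsymbol\rho(x))=\Theta\phi_k(x)\quad(x\in\mathcal X),\qquad\|\Theta\|_{\rm op}\le B.\tag{2}$$

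In round $t=1,\dots,T$, the learner plays $x_t$ and receives $y_t$. The conditional law of $y_t$ given $\mathcal F_{t-1}=\sigma(x_1,y_1,\dots,x_{t-1},y_{t-1},x_t)$ is $\boldsymbol\rho(x_t)$.

### The Cumulative Regret

Fix $\alpha\in(0,1]$ and let $\psi_\nu(y)=\max(\nu-y,0)$. Put

$$\mathrm{CVaR}_\alpha(\rho)=\sup_{\nu\in\mathbb R}\Big\{\nu-\frac1\alpha\mathbf E_{y\sim\rho}[\psi_\nu(y)]\Big\},\tag{3}$$

$$R_{\mathrm{CVaR},\alpha}(T)=\sum_{t=1}^T\Big(\sup_{x\in\mathcal X}\mathrm{CVaR}_\alpha(\boldsymbol\rho(x))-\mathrm{CVaR}_\alpha(\boldsymbol\rho(x_t))\Big).$$

### Assumption on $\mathcal Y$ and $l$

**Assumption 3.1.** We have $\psi_\nu\in\mathcal H_l$ for every $\nu\in\mathcal Y$, and $U:=\sup_{\nu\in\mathcal Y}\|\psi_\nu\|<\infty$.

*Remark 3.2.* (i) Takemori assumes that $\mathcal Y$ is finite and $l$ is positive definite, which implies Assumption 3.1.

(ii) The supremum in (3) can be restricted to $\nu\in\mathcal Y$. Indeed, $\mathcal Y$ is bounded, because $\nu-y\le\psi_\nu(y)\le U$ for $\nu,y\in\mathcal Y$. The expression in braces is continuous in $\nu$ and affine on each interval that misses $\mathcal Y$. Its slope is $1$ to the left of $\mathcal Y$ and $1-1/\alpha\le0$ to the right.

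### Notation

Let $K_t=(k(x_i,x_j))_{i,j\le t}$ and $\mathbf k_t(x)=(k(x_i,x))_{i\le t}$. The regression weights, the variance and the maximum information gain are

$$w_t(x)=(K_t+\lambda I)^{-1}\mathbf k_t(x),\qquad\sigma_t^2(x)=\frac{k(x,x)-\mathbf k_t(x)^{\mathrm T}w_t(x)}{\lambda},$$

$$\gamma_t=\sup_{x_1,\dots,x_t}\tfrac12\log\det(I+\lambda^{-1}K_t),$$

where $\lambda>0$. The entries of $w_t(x)$ are written $w_{t,i}(x)$. Empty sums are zero and $\gamma_0=0$.

## 4. Regret Bound for the UCB-type Algorithm

This section states the confidence bound, the algorithm and the regret bound. Fix $\delta\in(0,1)$ and define

$$\widehat\Theta_t(x)=\sum_{i\le t}w_{t,i}(x)\phi_l(y_i),\qquad\beta_t^\circ=B\sqrt\lambda+\sqrt{8\gamma_t+2\log(1/\delta)}.$$

**Proposition 4.1.** *For any $\lambda>0$ and any rule for choosing arms, with probability at least $1-\delta$,*

$$\|\widehat\Theta_t(x)-\Theta\phi_k(x)\|\le\beta_t^\circ\,\sigma_t(x)\qquad\text{for all }x\in\mathcal X,\ 0\le t\le T.$$

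The corresponding estimate of CVaR is

$$\widehat{\mathrm{CVaR}}_{\alpha,t}(x)=\sup_{\nu\in\mathcal Y}\Big\{\nu-\frac1\alpha\sum_{i\le t}w_{t,i}(x)\psi_\nu(y_i)\Big\}.\tag{4}$$

> **Algorithm 1** (CVPKE-UCB with widths $\beta_t$; Takemori, 2022).
> For $t=1,\dots,T$, play
> $$x_t\in\operatorname*{argmax}_{x\in\mathcal X}\Big\{\widehat{\mathrm{CVaR}}_{\alpha,t-1}(x)+\frac U\alpha\beta_{t-1}\sigma_{t-1}(x)\Big\}$$
> and receive $y_t$.

As in the original algorithm, a measurable choice of maximizer is presupposed.

**Theorem 4.2.** *Suppose that Assumption 3.1 holds and $\lambda\ge1$. Let $(\beta_t)$ be nondecreasing with $\beta_t\ge\beta_t^\circ$. Then, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$R_{\mathrm{CVaR},\alpha}(T)\le\frac{2\sqrt2\,U}{\alpha\sqrt{\log2}}\,\beta_T\sqrt{T\gamma_T}.$$

*Remark 4.3.* (i) Takemori's Theorem 4.3 is the case of finite $\mathcal Y$ and

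$$\beta_t=B\sqrt\lambda+2\sqrt{2\big(\gamma_t+\log(|\mathcal Y|/\delta)\big)}.$$

This width is at least $\beta_t^\circ$. It is nondecreasing because $\gamma_t$ is, by Lemma A.1(i).

(ii) The choice $\beta_t=\beta_t^\circ$ covers continuous outputs without discretization. For example, take $\mathcal Y=[0,1]$ and $l(y,y')=\min(1-y,1-y')$. Then $\mathcal H_l$ consists of the absolutely continuous $f$ with $f(1)=0$ and $\|f\|^2=\int_0^1(f')^2<\infty$, so $U=1$.

(iii) Proposition 4.1 shows that inequality (4) of Takemori (2022) holds for all $f\in\mathcal H_l$ on a single event. In the PKE model, this is the uniformity conjectured in §B of that paper.

## 5. Comparison with Existing Proofs

The shortest earlier routes to the theorem that we know complete Takemori's argument with the self-normalized inequality, proved as in Whitehouse et al. (2023) or as in Chen et al. (2026). Both routes work with $C_t=\lambda I+\sum_{s\le t}\phi_k(x_s)\otimes\phi_k(x_s)$, and both must then return from this operator to the kernel formulas of the algorithm.

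| Task | Earlier routes | This paper |
|---|---|---|
| Control the noise | Gaussian integral, truncation and limit; or an online regret bound in $\mathbb R^d$, transferred to $\mathcal H_k$ | Bessel's inequality |
| Reach a pointwise bound, including the bias | Operator formulas for the estimator and for $\sigma_t$, then two Cauchy–Schwarz inequalities in the $C_t^{-1}$ norm | $\sigma_t(x)$ is the length of the last vector of the orthogonal family |
| Bound the sum of variances | Separate determinant lemma, proved by induction | Gram determinant of the same family |
| Treat all thresholds $\nu$ | Adjoint of $\Theta$ and a union bound | Not needed |

All the routes share Hoeffding's lemma, a maximal inequality and the final optimism argument. We claim no simplification of those steps.

## 6. Conclusion

The regret bound for CVPKE-UCB follows from one orthogonalization and one real-valued supermartingale. The proof keeps the original constant and shows that the finiteness of the output space and the $\log|\mathcal Y|$ term are unnecessary.

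# Appendix

## A. Proofs

We prove a deterministic lemma in §A.1, Proposition 4.1 in §A.2 and Theorem 4.2 in §A.3. Three textbook facts are used.

- **Bessel's inequality.** If $u_1,\dots,u_t,r$ are pairwise orthogonal and each $u_s\ne0$, then every vector $h$ satisfies
$$\langle h,r\rangle^2\le\|r\|^2\Big(\|h\|^2-\sum_{s\le t}\frac{\langle h,u_s\rangle^2}{\|u_s\|^2}\Big).$$
- **Hoeffding's lemma** (Hoeffding, 1963). If $|Z|\le c$, then $\mathbf E\,e^{Z-\mathbf EZ}\le e^{c^2/2}$.
- **Ville's inequality** (Ville, 1939). A nonnegative supermartingale with $M_0=1$ satisfies $\mathbf P(\exists t:M_t\ge1/\delta)\le\delta$.

### A.1. The Orthogonalization

**Lemma A.1.** *Let $x_1,\dots,x_t\in\mathcal X$ and $\varepsilon_1,\dots,\varepsilon_t\in\mathcal H_l$ be arbitrary. Put $d_s=1+\sigma_{s-1}^2(x_s)$ and $N_s(x)=\sum_{i\le s}w_{s,i}(x)\varepsilon_i$. Then, for every $x\in\mathcal X$:*

*(i)* $\displaystyle\sum_{s\le t}\log d_s=\log\det(I+\lambda^{-1}K_t)\le2\gamma_t$.

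*(ii)* $\displaystyle\Big\|\phi_k(x)-\sum_{i\le t}w_{t,i}(x)\phi_k(x_i)\Big\|\le\sqrt\lambda\,\sigma_t(x)$.

*(iii)* $\displaystyle\|N_t(x)\|^2\le\sigma_t^2(x)\sum_{s\le t}\Big(\|\varepsilon_s\|^2-\frac{\|\varepsilon_s-N_{s-1}(x_s)\|^2}{d_s}\Big)$.

*Proof.* Work in $\mathcal H_k\oplus\mathbb R^t$, and let $e_1,\dots,e_t$ be the standard basis of the second summand. Set

$$v(x)=\lambda^{-1/2}\phi_k(x),\qquad v_s=v(x_s)+e_s.$$

The Gram matrix of $v_1,\dots,v_s$ is $\lambda^{-1}(K_s+\lambda I)$, and their inner products with $v(x)$ form the vector $\lambda^{-1}\mathbf k_s(x)$. So the definition of $w_s(x)$ says exactly that

$$r_s(x):=v(x)-\sum_{i\le s}w_{s,i}(x)v_i$$

is orthogonal to $v_1,\dots,v_s$. In particular, $\|r_s(x)\|^2=\langle r_s(x),v(x)\rangle=\sigma_s^2(x)$. Now put

$$u_s:=e_s+r_{s-1}(x_s)=v_s-\sum_{i<s}w_{s-1,i}(x_s)v_i.$$

The vectors $e_s$ and $r_{s-1}(x_s)$ are orthogonal to each other and to $v_1,\dots,v_{s-1}$. Hence $\|u_s\|^2=d_s$, and $(u_s)$ is the Gram–Schmidt orthogonalization of $(v_s)$. It follows that $u_1,\dots,u_t,r_t(x)$ are pairwise orthogonal.

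(i) The change from $(v_s)$ to $(u_s)$ is unit triangular, so it preserves the Gram determinant.

(ii) The vector on the left is $\sqrt\lambda$ times the $\mathcal H_k$-component of $r_t(x)$.

(iii) Both sides are sums over coordinates in an orthonormal basis of $\operatorname{span}(\varepsilon_1,\dots,\varepsilon_t)$, so it suffices to treat real numbers $\varepsilon_s$. Then $h=\sum_s\varepsilon_se_s$ satisfies

$$\|h\|^2=\sum_{s\le t}\varepsilon_s^2,\qquad\langle h,r_t(x)\rangle=-N_t(x),\qquad\langle h,u_s\rangle=\varepsilon_s-N_{s-1}(x_s),$$

and the claim is Bessel's inequality. ∎

### A.2. Proof of Proposition 4.1

Apply Lemma A.1 with $\varepsilon_s=\phi_l(y_s)-\mu_l(\boldsymbol\rho(x_s))$, so that $\|\varepsilon_s\|\le2$. Put $b_s=N_{s-1}(x_s)/d_s\in\mathcal H_l$. Since $d_s\ge1$ and $1-1/d_s\le\log d_s$, the $s$th summand in (iii) is

$$\Big(1-\frac1{d_s}\Big)\|\varepsilon_s\|^2+2\langle b_s,\varepsilon_s\rangle-d_s\|b_s\|^2\ \le\ 4\log d_s+2\langle b_s,\varepsilon_s\rangle-\|b_s\|^2.\tag{5}$$

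Given $\mathcal F_{s-1}$, the function $b_s$ is fixed and $|b_s(y_s)|\le\|b_s\|$. By (1),

$$\langle b_s,\varepsilon_s\rangle=b_s(y_s)-\mathbf E[b_s(y_s)\mid\mathcal F_{s-1}].$$

Hoeffding's lemma, applied conditionally, shows that

$$M_t=\exp\sum_{s\le t}\Big(\langle b_s,\varepsilon_s\rangle-\tfrac12\|b_s\|^2\Big)$$

is a supermartingale with $M_0=1$. By Ville's inequality, with probability at least $1-\delta$ we have $M_t\le1/\delta$ for all $t\le T$. On this event, (iii), (5) and (i) give, for all $t$ and $x$,

$$\|N_t(x)\|^2\le\sigma_t^2(x)\big(8\gamma_t+2\log M_t\big)\le\sigma_t^2(x)\big(8\gamma_t+2\log(1/\delta)\big).$$

Finally, (2) gives

$$\widehat\Theta_t(x)-\Theta\phi_k(x)=N_t(x)-\Theta\Big(\phi_k(x)-\sum_{i\le t}w_{t,i}(x)\phi_k(x_i)\Big).$$

The last term has norm at most $B\sqrt\lambda\,\sigma_t(x)$ by (ii), and the triangle inequality completes the proof. ∎

### A.3. Proof of Theorem 4.2

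This is the usual optimism argument (Srinivas et al., 2010; Takemori, 2022). Work on the event of Proposition 4.1.

The sum in (4) equals $\langle\psi_\nu,\widehat\Theta_t(x)\rangle$. By (1), (2) and Remark 3.2(ii), replacing it by $\langle\psi_\nu,\Theta\phi_k(x)\rangle$ turns (4) into $\mathrm{CVaR}_\alpha(\boldsymbol\rho(x))$. Since $\|\psi_\nu\|\le U$, for all $t$ and $x$ we have

$$\big|\mathrm{CVaR}_\alpha(\boldsymbol\rho(x))-\widehat{\mathrm{CVaR}}_{\alpha,t}(x)\big|\le\frac U\alpha\beta_t\sigma_t(x).$$

By this bound and the choice of $x_t$, every $x\in\mathcal X$ satisfies

$$\begin{aligned}\mathrm{CVaR}_\alpha(\boldsymbol\rho(x))&\le\widehat{\mathrm{CVaR}}_{\alpha,t-1}(x_t)+\frac U\alpha\beta_{t-1}\sigma_{t-1}(x_t)\\&\le\mathrm{CVaR}_\alpha(\boldsymbol\rho(x_t))+\frac{2U}\alpha\beta_T\,\sigma_{t-1}(x_t).\end{aligned}$$

We have $\sigma_{t-1}^2(x_t)\le1/\lambda\le1$, and $z\log2\le\log(1+z)$ on $[0,1]$. Lemma A.1(i) therefore gives $\sum_{t\le T}\sigma_{t-1}^2(x_t)\le2\gamma_T/\log2$. By Cauchy–Schwarz,

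$$R_{\mathrm{CVaR},\alpha}(T)\le\frac{2U}\alpha\beta_T\sum_{t=1}^T\sigma_{t-1}(x_t)\le\frac{2\sqrt2\,U}{\alpha\sqrt{\log2}}\,\beta_T\sqrt{T\gamma_T}.\qquad\blacksquare$$
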